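# Efficient Label Shift Estimation Is Equivalent to Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of target label proportions under label shift from $n$ labeled source examples and a stream of $T$ unlabeled target inputs. Standard methods first calibrate a classifier, and their guarantees contain the calibration error as an additive term. It has been unclear whether the dependence on calibration belongs to these methods or to the problem. We show that it belongs to the problem, and that it is multiplicative. Define the inefficiency of an estimator as $\min(n,T)$ times the excess of its mean squared error over the semiparametric bound. We give two black-box reductions, which convert calibration risk into inefficiency and inefficiency into calibration risk. Consequently, for every class of posteriors with overlapping labels and a well-conditioned base classifier, the minimax inefficiency equals the minimax calibration risk. The equality holds up to constant factors in risk and sample size, and a nearly parametric remainder. In particular, uniformly efficient estimation is possible exactly when the class is totally bounded. For Lipschitz calibration curves, histogram binning with order $n^{1/3}$ bins attains the smallest inefficiency of any method, up to a constant.

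## 1 INTRODUCTION

A classifier is often deployed on a population whose class frequencies differ from those of its training data. Under label shift, this is the only difference: $P_{\rm te}(x|y)=P_{\rm tr}(x|y)$. Adaptation then depends on estimating the target label distribution $\pi_{\rm te}$, or the weights $w_k=\pi_{{\rm te},k}/\pi_{{\rm tr},k}$, without target labels.

Two approaches are common. Black box shift estimation (BBSE) [Lipton et al., 2018] takes a classifier $\hat y$ with joint confusion matrix $C$ and solves an empirical version of
$$Cw=\mathbb E_{\rm te}[e_{\hat y(x)}].\tag{1}$$
The maximum likelihood method [Saerens et al., 2002] instead uses an estimate of the source posterior $f(x)=P_{\rm tr}(\cdot|x)$. It tends to be more accurate once the classifier has been calibrated [Alexandari et al., 2020]. Garg et al. [2020] traced this advantage to the information that a confusion matrix discards. They bounded the error of maximum likelihood by a sampling term plus a miscalibration term.

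Jeong et al. [2026] made this tension quantitative in an online setting. They divide each predicted class into $s$ confidence bins, calibrate by histogram binning, and estimate $\pi_{\rm te}$ from the stream. Their bound on the average squared error has a term of order $T^{-1/2}$ and a persistent term of order $Ks/n$, up to logarithms and an eigenvalue that improves with $s$. Optimizing it gives a number of bins that does not depend on $n$. However, this is an upper bound for one algorithm. It does not determine how much calibration error must cost, or whether another method could avoid calibration altogether.

A separate line of work concerns the best possible accuracy. The optimal rate is $1/n+1/T$ [Vaz et al., 2019]. The optimal variance and semiparametric estimators were studied by Hall and Titterington [1984], Tasche [2021], Chow [2022], Tian et al. [2023] and Lee et al. [2025]. These results describe the leading term of the risk, which is the same whether the posterior is easy or hard to learn. They therefore do not resolve the trade-off identified by Jeong et al. [2026].

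The closest precedents for our results come from semiparametric theory. Klaassen [1987] showed that an asymptotically linear estimator yields a consistent estimator of its influence function. That statement is qualitative. Golubev and Härdle [2000] and Dalalyan et al. [2006] obtained second-order minimax risks, with exact constants, for Sobolev-type nuisance classes in a partially linear model and a Gaussian translation model. Donald and Newey [2001] chose the number of instruments using second-order expansions of particular estimators. We are not aware of a second-order minimax lower bound for label shift, or of an equivalence of this kind for arbitrary nuisance classes.

## 2 CONTRIBUTIONS

Let $V^*$ be the semiparametric bound, which has order $1/N$ for $N=\min(n,T)$ when the classes overlap. Informally, we prove that the best achievable mean squared error is
$$V^*\cdot\big(1+\Theta(\text{best achievable calibration risk})\big).$$
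Our results are as follows.

- **Calibration is sufficient.** Any calibrator with risk $R$ gives an estimator with mean squared error at most $V^*+O(R/N+1/N^2)$ (Theorem 5.1). The construction is a cross-fitted one-step estimator, and the bound requires no smoothness or rate condition.
- **Calibration is necessary.** Any estimator, biased or not, can be turned into a calibrator. Averaged over a small neighborhood of the true distribution, the risk of this calibrator is bounded by the inefficiency of the estimator (Theorem 5.3). This is our main technical result.
- **The two minimax problems are equivalent.** This holds with no convexity or smoothness assumption on the class of posteriors, and for every ratio $T/n$ (Theorem 5.4). It characterizes the classes that admit uniformly efficient estimation (Corollary 5.5).
- **The optimal granularity grows with $n$.** For Lipschitz calibration curves, $s\asymp n^{1/3}$ attains the optimal inefficiency $n^{-2/3}$. Every method restricted to a fixed binning has inefficiency bounded away from zero (Theorem 5.6).

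## 3 PROBLEM SETUP AND OVERVIEW

### 3.1 DEFINITIONS AND ASSUMPTIONS

**Notations.** Let $[K]=\{1,\dots,K\}$ with $K\ge2$, let $\Delta^{K-1}$ be the probability simplex, and let $e_k$ be the $k$-th basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\odot$ is the entrywise product. We write $\|h\|_\mu^2=\int\|h\|^2d\mu$, $\|h\|_{\rm tr}^2=\mathbb E_{\rm tr}\|h(x)\|^2$ and $\operatorname{Var}(W)=\mathbb E\|W-\mathbb EW\|^2$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $K$ and on the known numbers $\rho,\sigma$ below. Sample sizes are rounded down.

**Definition 3.1 (Instances).** An instance $P=(P_{\rm tr},P_{\rm te})$ is a pair of distributions on $\mathcal X\times[K]$. Its label marginals are $\pi_{\rm tr},\pi_{\rm te}$, its weights are $w_k=\pi_{{\rm te},k}/\pi_{{\rm tr},k}$, and its posterior is $f(x)=P_{\rm tr}(\cdot|x)$.

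Here $x$ is whatever the estimator may inspect. When $x$ is the output of a pre-trained model, $f$ is the canonical calibration map of that model. All instances satisfy the following assumptions.

**Assumption 3.2 (Label Shift).** $P_{\rm te}(dx,k)=w_kP_{\rm tr}(dx,k)$.

**Assumption 3.3 (Label Distributions).** All entries of $\pi_{\rm tr}$ and $\pi_{\rm te}$ are at least $\rho>0$.

**Assumption 3.4 (Base Classifier).** For a given classifier $\hat y:\mathcal X\to[K]$, the matrix $C=\mathbb E_{\rm tr}[e_{\hat y(x)}e_y^\top]$ has smallest singular value at least $\sigma>0$.

The last condition is a quantitative form of Assumption 5.1 of Jeong et al. [2026].

### 3.2 PROBLEM FORMULATION

We observe independent samples $(x_i,y_i)_{i\le n}$ from $P_{\rm tr}$ and $(x_t^*)_{t\le T}$ from the input marginal of $P_{\rm te}$, where $n,T\ge3$. Put
$$N=\min(n,T),\qquad L=(\log n)^{4K}.$$

**Goal 1: Calibration.** A calibrator maps data to a function $\hat f:\mathcal X\to\Delta^{K-1}$. Its risk is the expected excess Brier score
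$$R(\hat f,P)=\mathbb E\|\hat f-f\|_{\rm tr}^2.$$
For histogram binning, this is the finite-sample calibration error plus the loss due to granularity.

**Goal 2: Label Distribution Estimation.** For a bounded function $g:\mathcal X\to\mathbb R^K$, define
$$\delta(g)=\frac1T\sum_{t}g(x_t^*)-\frac1n\sum_iw_{y_i}\big(g(x_i)-e_{y_i}\big)-\pi_{\rm te}.\tag{2}$$
This vector has mean zero for every $g$. Call $g$ *unbiased* if $\mathbb E_{\rm tr}[g(x)|y=k]=e_k$ for all $k$. Let
$$\omega_k=N\Big(\frac{w_k}T+\frac{w_k^2}n\Big),\quad D=\operatorname{diag}(\pi_{\rm tr}),\quad G=\mathbb E_{\rm tr}\Big[\frac{ff^\top}{\omega^\top f}\Big],\quad g^*=\frac{DG^{-1}f}{\omega^\top f}.\tag{3}$$

**Lemma 3.5 (Efficient Score).** *The function $g^*$ is unbiased. With $V^*(P)=\mathbb E\|\delta(g^*)\|^2$, every unbiased $g$ satisfies*
$$\mathbb E\|\delta(g)\|^2=V^*(P)+N^{-1}\,\mathbb E_{\rm tr}\big[\omega_y\|g(x)-g^*(x)\|^2\big].$$

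This is the usual computation of the semiparametric bound, and we include it in Appendix A. We always have $V^*\lesssim1/N$, and $V^*\asymp1/N$ when all $f_k\ge\rho$. The *inefficiency* of an estimator $\hat\pi$ is
$$I(\hat\pi,P)=N\big(\mathbb E\|\hat\pi-\pi_{\rm te}\|^2-V^*(P)\big).$$

## 4 PROPOSED ALGORITHM

### 4.1 OVERVIEW

We give one construction for each direction of the equivalence. Both use the following pilot estimates, computed from a labeled batch and an unlabeled batch.

Let $\tilde w$ solve the empirical version of (1) if the empirical confusion matrix has smallest singular value at least $\sigma/2$. Otherwise let $\tilde w=\mathbf 1$. Let $\hat w$ be $\tilde w$ clipped to $[\rho,1/\rho]^K$, and obtain $\hat\omega$ by substituting $\hat w$ in (3). Let $\hat\pi_{\rm tr}$ be the vector of label frequencies and $\hat D=\operatorname{diag}(\hat\pi_{\rm tr})$.

### 4.2 FROM A CALIBRATOR TO AN ESTIMATOR

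Algorithm 1 estimates $g^*$ and then removes the bias of this estimate using labeled data. It combines the doubly robust form used by Lee et al. [2025] with sample splitting [Schick, 1986].

**Algorithm 1.** Assign the labeled data and the stream to three folds in round-robin order. For each $j\in\mathbb Z/3\mathbb Z$:

1. Run the calibrator on $\lfloor n/3\rfloor$ labeled points of fold $j+1$ to obtain $\hat f$.
2. On fold $j+2$, compute $\hat D$ and $\hat\omega$. Let $\hat G$ be the average of $\hat f\hat f^\top/(\hat\omega^\top\hat f)$ over its labeled inputs, with eigenvalues raised to at least $\rho^2\sigma^2/2$. Set $\hat g=\hat D\hat G^{-1}\hat f/(\hat\omega^\top\hat f)$.
3. On fold $j$, compute $\tilde w$ and, with bars denoting averages over this fold,
$$\hat\pi^{(j)}=\overline{\hat g(x^*)}-\overline{\tilde w_y(\hat g(x)-e_y)}.$$

Output the projection of $\frac13\sum_j\hat\pi^{(j)}$ onto $\Delta^{K-1}$.

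The estimate can be requested at any time $T$. With a histogram calibrator, only the bin counts of the stream need to be stored.

### 4.3 FROM AN ESTIMATOR TO A CALIBRATOR

Let $\hat\pi$ be any estimator for sample sizes $(n,T)$. Project it onto the simplex, and average it over its internal randomness and over permutations within each sample. These operations do not increase its risk at any instance, so we assume they have been applied.

Algorithm 2 places a query point in one position of the data set and records how the estimate responds.

**Algorithm 2.** The input consists of $4n$ labeled and $3T$ unlabeled points.

1. Reserve one position of the smaller sample, taking the unlabeled sample if $T\le n$. For a point $\mathsf z$ in this position, let $H(\mathsf z)$ be $N$ times the average of $\hat\pi$ over all ways of filling the other positions without replacement from pools of $2n$ labeled and $2T$ unlabeled points. If the reserved position is labeled, write $H(x)=H((x,1))$.
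2. On $n$ further labeled and $T$ further unlabeled points, compute the pilot estimates and the average $\bar H$ of $H$ over the labeled inputs. Let $\hat\kappa=1$ if $T\le n$, and $\hat\kappa=-\hat w_1$ otherwise. Let $\hat g$ be $\hat\pi_{\rm tr}+(H-\bar H)/\hat\kappa$, projected pointwise onto the ball of radius $2/(\rho^4\sigma^2)$.
3. On the last $n$ labeled points, let $\hat\Gamma$ be the average of $\hat\omega_y\hat g\hat g^\top$, with eigenvalues raised to at least $\rho^4$. Set $\hat v=\hat D\hat\Gamma^{-1}\hat g$.

Output the pointwise projection $\hat f$ of $\hat v/\max(\mathbf 1^\top\hat v,\rho^2/2)$ onto $\Delta^{K-1}$.

## 5 THEORETICAL ANALYSIS

Sections 5.1 and 5.2 analyze the two reductions. Section 5.3 combines them and applies the result to binning.

### 5.1 STEP I: CALIBRATION IMPLIES EFFICIENCY

**Theorem 5.1 (Error Bound for Label Estimation).** *For every calibrator $\hat f$ using $\lfloor n/3\rfloor$ labeled points and every instance $P$, Algorithm 1 satisfies*
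$$I(\hat\pi,P)\lesssim R(\hat f,P)+1/N.$$

The proof is in Appendix B. Since $R\le2$, the expected squared error averaged over times $3,\dots,T$ is $O(\log T/T+1/n)$ for every calibrator and every number of bins. Moreover, any calibrator that is consistent at $P$ gives asymptotic efficiency at $P$, however slowly it converges.

### 5.2 STEP II: EFFICIENCY IMPLIES CALIBRATION

A constant estimator is perfect at some instances and says nothing about $f$. A converse must therefore involve a neighborhood of $P$. We use one generated by mild, smooth recalibrations.

Let $U=\{u\in\Delta^{K-1}:\min_ku_k\ge2\rho\}$ and $z(u)=(\mathbf 1-u)/(1-\rho)$. For a small constant $r$, fixed in Section C.1, let
$$\mathcal A=\Big\{u\mapsto\sum_{\alpha\in\mathbb N_0^K}a_\alpha z(u)^\alpha:\ a_\alpha\in\mathbb R,\ \sum_\alpha|a_\alpha|\le r\Big\}.$$
Each $A=(A_1,\dots,A_K)\in\mathcal A^K$ defines a *recalibration map*
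$$\Phi_A(u)=\frac{u\odot e^{A(u)}}{u^\top e^{A(u)}}.$$
These maps include bias-corrected temperature scaling close to the identity.

**Definition 5.2 (Neighboring Instances).** An instance is *interior* if $f$ takes values in $U$ and Assumptions 3.3 and 3.4 hold with $2\rho$ and $2\sigma$. For an interior $P$ and $a=(A_0,A,\tau)\in\mathcal A\times\mathcal A^K\times[-r,r]^K$, let $P^a$ have posterior $f^a=\Phi_A\circ f$, weights proportional to $w\odot e^\tau$, and
$$P^a_{\rm te}(dx)\propto e^{(N/T)A_0(f(x))}P_{\rm te}(dx),\qquad P^a_{\rm tr}(dx,k)\propto\frac{f^a_k(x)\,P^a_{\rm te}(dx)}{(w\odot e^\tau)^\top f^a(x)}.\tag{4}$$

Each $P^a$ satisfies label shift, and $P^0=P$.

**Theorem 5.3 (Efficient Estimators Calibrate).** *There are a constant $c$ and a distribution $\nu$ of $a$, the latter depending only on $n,K,\rho,\sigma$, with the following property. For every estimator $\hat\pi$ and every interior instance $P$, the output of Algorithm 2 satisfies*
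$$\mathbb E_{a\sim\nu}R(\hat f,P^a)\le c\Big(\mathbb E_{a\sim\nu}I(\hat\pi,P^a)+\frac{cL}N\Big).$$

The proof, in Appendix C, has two main parts. First, an integration by parts shows that a nearly efficient estimator differs from $\delta(g^*)$ by a statistic of small variance. This is a van Trees argument with vector fields [Gill and Levit, 1995]. The submodel must contain the least favorable directions, to high accuracy, at all of its points. Analyticity provides such a submodel in dimension $O((\log n)^K)$.

Second, we recover $g^*$ from the response of the estimator to one observation, in the spirit of Klaassen [1987]. An interaction of order $j$ is counted $j$ times in this response [Efron and Stein, 1981]. Averaging over half-samples multiplies its variance by at most $2^{1-j}$, and $j2^{1-j}\le1$.

### 5.3 ANALYSIS OF CALIBRATION GAP

Fix a probability measure $\mu$ on $\mathcal X$. Let $\mathcal F$ be any nonempty class of measurable maps $f:\mathcal X\to U$ for which $\mathbb E_\mu[e_{\hat y}f^\top]$ has smallest singular value at least $2\sigma$. Let $P_f$ be the instance with input marginal $\mu$, posterior $f$ and no shift. The minimax calibration risk from $m$ labeled points is
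$$R_m^*(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}R(\hat f,P_f).$$

Let $\mathcal P(\mathcal F)$ contain all instances whose posterior is $\Phi_A\circ f$ for some $f\in\mathcal F$ and $A\in\mathcal A^K$, and whose source input density with respect to $\mu$ lies in $[1/2,2]$. Without some closure under recalibration, the posterior could be known exactly, and $V^*$ would not be the right benchmark. The minimax inefficiency is
$$I^*_{n,T}(\mathcal F)=\inf_{\hat\pi}\sup_{P\in\mathcal P(\mathcal F)}I(\hat\pi,P).$$

**Theorem 5.4 (Equivalence).** *There is a constant $c=c(K,\rho,\sigma)$ such that, for every $\mu$, every such class $\mathcal F$ and all $n,T\ge3$,*
$$\frac1c\,R^*_{cn}(\mathcal F)-\frac{cL}N\ \le\ I^*_{n,T}(\mathcal F)\ \le\ c\,R^*_{n/c}(\mathcal F)+\frac{cL}N.$$

The calibration terms depend on the labeled sample size alone, so a longer stream cannot remove them.

**Corollary 5.5 (Uniform Efficiency).** *Let $n\to\infty$ and $T/L\to\infty$. If $\mathcal F$ is totally bounded in $L^2(\mu)$, then $I^*_{n,T}(\mathcal F)\to0$. Otherwise $\liminf I^*_{n,T}(\mathcal F)>0$.*

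Both results are proved in Appendix D.

We now specialize to binning. Let $\mathcal X=[K]\times[0,1]^d$, let $\mu$ be uniform, and let $\hat y(k,v)=k$. For $d=1$, this models a predicted class together with its confidence quantile, the representation used by Jeong et al. [2026]. Suppose $\rho,\sigma\le1/(8K)$ and put $f_0(k,v)=(e_k+\mathbf 1/K)/2$. Let $\mathcal F_\beta$ contain all $f$ that satisfy the conditions above and for which each $(f-f_0)(k,\cdot)$ lies in the unit $\beta$-Hölder ball. Constants may now also depend on $\beta$ and $d$.

**Theorem 5.6 (Optimal Rates and Binning Strategy).**

1. *If $n$ is large enough and $T\ge n^{2\beta/(2\beta+d)}L\log n$, then $I^*_{n,T}(\mathcal F_\beta)\asymp n^{-2\beta/(2\beta+d)}$.*
2. *Let $d=\beta=1$, and divide each predicted class into $s$ equal bins. Algorithm 1 with histogram binning has inefficiency $O(s^{-2}+s/n+1/N)$ on $\mathcal P(\mathcal F_1)$. Hence $s\asymp n^{1/3}$ attains the rate in part 1.*
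3. *For a constant $c$, every estimator that sees its inputs only through these bins has worst-case inefficiency at least $s^{-2}/c-cL/N$ on $\mathcal P(\mathcal F_1)$.*

The proof is in Appendix E. Taking $d=K-1$ and $\beta=1$ gives the rate $n^{-2/(K+1)}$. Thus the curse of dimensionality in calibrating a full probability vector affects every method that seeks to use all the information in that vector.

## 6 CONCLUSION

We showed that approaching the efficiency bound under label shift is statistically equivalent to learning the calibration map. Calibration risk determines the relative excess error, and no estimator avoids it. The trade-off between granularity and finite-sample error is therefore intrinsic, and for Lipschitz curves it is balanced at order $n^{1/3}$ bins.

Our results are theoretical and hold up to constants. The converse assumes overlapping classes, its remainder grows quickly with $K$, and Algorithm 2 is not computationally efficient as stated. Exact constants and sharp dependence on $K$ remain open.

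---

# Supplementary Material

## A PROOFS FOR SECTIONS 3 AND 4

### A.1 LEMMA 3.5: EFFICIENT SCORE

We have $w_k\in[\rho,1/\rho]$ and $\omega_k\in[\rho^2,2/\rho^2]$. For a unit vector $v$,
$$\sigma^2\le\|Cv\|^2=\|\mathbb E_{\rm tr}[e_{\hat y}f^\top v]\|^2\le\mathbb E_{\rm tr}(f^\top v)^2\le1.$$
Hence the eigenvalues of $G$ lie in $[\rho^2\sigma^2/2,\rho^{-2}]$, and $\|g^*(x)\|\le2/(\rho^4\sigma^2)$. Also $\mathbb E_{\rm tr}[g^*e_y^\top]=\mathbb E_{\rm tr}[g^*f^\top]=D$, so $g^*$ is unbiased.

Let $h$ be bounded with $\mathbb E_{\rm tr}[he_y^\top]=0$, and write
$$\delta^\circ(h)=\delta(g^*+h)-\delta(g^*)=\frac1T\sum_th(x_t^*)-\frac1n\sum_iw_{y_i}h(x_i).$$
Since $h$ has mean zero in every class, $\mathbb E\|\delta^\circ(h)\|^2=N^{-1}\mathbb E_{\rm tr}[\omega_y\|h\|^2]$. Moreover,
$$\begin{aligned}\mathbb E\langle\delta(g^*),\delta^\circ(h)\rangle&=\tfrac1T\mathbb E_{\rm tr}[w_y\langle g^*,h\rangle]+\tfrac1n\mathbb E_{\rm tr}[w_y^2\langle g^*,h\rangle]\\&=\tfrac1N\mathbb E_{\rm tr}[(\omega^\top f)\langle g^*,h\rangle]=\tfrac1N\mathbb E_{\rm tr}[h^\top DG^{-1}f]=0.\end{aligned}\tag{A.1}$$
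The last equality uses $\mathbb E_{\rm tr}[hf^\top]=0$. Taking $h=g-g^*$ proves the lemma. $\square$

The same computation gives $V^*=(1-\|\pi_{\rm te}\|^2)/T+N^{-1}\mathbb E_{\rm tr}[\omega_y\|g^*-e_y\|^2]$. If all $f_k\ge\rho$, then $\mathbb E_{\rm tr}\|g^*-e_y\|^2\ge\mathbb E_{\rm tr}[1-\|f\|^2]\ge\rho$, so $V^*\asymp1/N$.

### A.2 LEMMA A.1: PILOT ESTIMATES

**Lemma A.1.** *Use batches of sizes at least $\lfloor n/3\rfloor$ and $\lfloor T/3\rfloor$. Let $\xi=\delta^\circ(C^{-1}e_{\hat y})$, computed with batch averages, and let $\xi'=\tilde w-w-\xi$. Then $\|\xi\|_{L^4}\lesssim N^{-1/2}$ and $\|\xi'\|_{L^4}\lesssim N^{-1}$. In particular, $\hat w,\hat\omega$ and $\hat D$ have mean squared error $O(1/N)$.*

*Proof.* Let $\hat C$ be the empirical confusion matrix. Both $\xi$ and $\hat C-C$ are sums of centered averages of bounded independent variables, so their $L^8$ norms are $O(N^{-1/2})$.

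If $\hat C$ passes the singular value test, then $\tilde w-w=\hat C^{-1}C\xi$, so $\|\xi'\|\lesssim\|\hat C-C\|\|\xi\|$. Otherwise $\|\hat C-C\|\ge\sigma/2$, so $\|\xi'\|\lesssim1\lesssim\|\hat C-C\|^2$. Hölder's inequality gives the bound on $\xi'$. Clipping does not increase the error, $\omega$ is a Lipschitz function of $w$, and $\hat D$ is a sample mean. $\square$

## B PROOFS FOR SECTION 5.1: CALIBRATION IMPLIES EFFICIENCY

*Proof of Theorem 5.1.* Put $\eta^2=R(\hat f,P)+1/N$.

**Step 1: Error of the score.** The maps $(u,\omega)\mapsto u/(\omega^\top u)$ and $(u,\omega)\mapsto uu^\top/(\omega^\top u)$ are bounded and Lipschitz on $\Delta^{K-1}\times[\rho^2,2/\rho^2]^K$. Raising eigenvalues is the projection onto a convex set containing $G$. Therefore, with averages over fold $j+2$,
$$\|\hat G-G\|\lesssim\overline{\|\hat f-f\|}+\|\hat\omega-\omega\|+\Big\|\overline{ff^\top/(\omega^\top f)}-G\Big\|.$$
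This fold is independent of $\hat f$, so $\mathbb E\|\hat G-G\|^2\lesssim\eta^2$. Inversion is Lipschitz on symmetric matrices with eigenvalues at least $\rho^2\sigma^2/2$. Thus $h=\hat g-g^*$ is uniformly bounded, is independent of fold $j$, and satisfies $\mathbb E\|h\|_{\rm tr}^2\lesssim\eta^2$.

**Step 2: Error decomposition.** Let $\delta_j,\delta_j^\circ$ and bars refer to averages over fold $j$. Define
$$M=\mathbb E_{\rm tr}[he_y^\top],\qquad M_1=\overline{(g^*-e_y)e_y^\top},\qquad M_2=\overline{he_y^\top}-M.$$
Then $\hat\pi^{(j)}-\pi_{\rm te}=\delta_j(\hat g)-(M+M_1+M_2)(\xi+\xi')$. Setting $\tilde h=h-MC^{-1}e_{\hat y}$ gives
$$\hat\pi^{(j)}-\pi_{\rm te}=\delta_j(g^*)+\delta_j^\circ(\tilde h)-Q_j-Q_j',$$
where $Q_j=M_1\xi$ and $Q_j'=(M+M_1)\xi'+M_2(\xi+\xi')$. Note that $\mathbb E_{\rm tr}[\tilde he_y^\top]=M-MC^{-1}C=0$ and $\|\tilde h\|_{\rm tr}\lesssim\|h\|_{\rm tr}$.

**Step 3: Sizes of the terms.** Condition on the other folds. We have $\|M\|\le\|h\|_{\rm tr}$ and $\|M_1\|_{L^4}\lesssim N^{-1/2}$. Expanding the fourth moment of a centered average gives
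$$\|M_2\|_{L^4}\lesssim n^{-1/2}\|h\|_{\rm tr}+n^{-3/4}\|h\|_{\rm tr}^{1/2}\lesssim N^{-1/2}\|h\|_{\rm tr}+N^{-1}.$$
Apply Lemma A.1 and Hölder's inequality, and then remove the conditioning. This yields
$$\|\delta_j^\circ(\tilde h)\|_{L^2}\lesssim\eta N^{-1/2},\qquad\|Q_j\|_{L^2}\lesssim N^{-1},\qquad\|Q_j'\|_{L^2}\lesssim\eta N^{-1}.\tag{B.1}$$

**Step 4: Cross terms.** Let $\bar\delta=\frac13\sum_l\delta_l(g^*)$. The reciprocal fold sizes are $3/n+O(N^{-2})$ and $3/T+O(N^{-2})$. Hence $\mathbb E\|\bar\delta\|^2=V^*+O(N^{-2})$.

Given the other folds, $\delta_j^\circ(\tilde h)$ has mean zero, so it is orthogonal to $\delta_l(g^*)$ for $l\ne j$. By (A.1), its expected inner product with $\delta_j(g^*)$ is $O(N^{-2})$, the error coming only from rounding the fold sizes.

The term $Q_j$ depends only on fold $j$, so it is also orthogonal to $\delta_l(g^*)$ for $l\ne j$. The quantity $\mathbb E\langle\delta_j(g^*),Q_j\rangle$ is a sum of expectations of products of three centered averages. Only terms that use the same observation three times survive, so it is $O(N^{-2})$.

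Finally, $|\mathbb E\langle\bar\delta,Q_j'\rangle|\lesssim\eta N^{-3/2}\le\eta^2/N$.

Expanding the square and using (B.1), the mean squared error of $\frac13\sum_j\hat\pi^{(j)}$ is at most $V^*+O(\eta^2/N)$. Projection onto the simplex can only reduce it. $\square$

## C PROOFS FOR SECTION 5.2: EFFICIENCY IMPLIES CALIBRATION

### C.1 CHOICE OF THE RADIUS AND THE PRIOR

For $u\in U$, all coordinates of $z(u)$ lie in $[0,q]$, where $q=(1-2\rho)/(1-\rho)<1$. Thus the functions in $\mathcal A$ and their gradients are $O(r)$ on $U$. The log-densities of $P^a$ with respect to $P$ are also $O(r)$. Fix $r=r(K,\rho,\sigma)$ small enough that:

- $\Phi_A-\mathrm{id}$ is $\frac12$-Lipschitz on $U$, and all coordinates of $\Phi_A$ are at least $\rho$;
- for interior $P$, each $P^a$ satisfies Assumptions 3.3 and 3.4, and its densities with respect to $P$ lie in $[1/2,2]$;
- $2(e^r-1)\le\rho/2$.

Let $J=\lceil2\log n/\log(1/q)\rceil$. Restrict $A_0,\dots,A_K$ to monomials with $\alpha\in\{0,\dots,J\}^K$. Together with $\tau$, their coefficients identify $a$ with a vector of dimension
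$$p=(K+1)(J+1)^K+K\lesssim(\log n)^K.$$
Under $\nu$, the coordinates are independent, each with density proportional to $(1-t^2/\ell^2)^2$ on $[-\ell,\ell]$, where $\ell=r/p$. Every $a$ in the support is admissible in Definition 5.2. The density $\nu$ vanishes on the boundary, and $\mathbb E_\nu\|\nabla\log\nu\|^2=10p/\ell^2$.

### C.2 LEMMA C.1: EFFICIENT ESTIMATORS ARE NEARLY LINEAR

**Lemma C.1.** *Let $W^a=\hat\pi-\delta(g^*)$, with $\delta$ and $g^*$ evaluated at $P^a$. Then*
$$N\,\mathbb E_\nu\operatorname{Var}_{P^a}(W^a)\le\mathbb E_\nu I(\hat\pi,P^a)+O(L/N).$$

*Proof.* In this proof, $w,\omega,D,G,g^*$ and $\pi_{\rm te}$ are evaluated at $P^a$, while $f$ is the posterior of $P$. Fix a coordinate $j\in[K]$, and let $\delta_j$ now denote the $j$-th coordinate of $\delta(g^*)$.

**Step 1: Polynomial approximation.** By (3), $g_j^*(x)=\gamma(f(x))$, where
$$\gamma(u)=\frac{e_j^\top DG^{-1}(u\odot e^{A(u)})}{\omega^\top(u\odot e^{A(u)})}.$$
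Regard $\gamma$ as a function of $z$ on the closed complex unit polydisc, with $u=\mathbf 1-(1-\rho)z$. There $\operatorname{Re}u_k\ge\rho$, $|u_k|\le2$ and $|A_k|\le r$, so $\operatorname{Re}(u_ke^{A_k})\ge\rho/2$. Hence $\gamma$ is holomorphic and $O(1)$.

Each partial derivative in $a$ of the log-densities in (4) is $O(1)$. The same then holds for the partial derivatives of $w,\omega,D,G^{-1}$, and of $\gamma$ on the polydisc. By Cauchy's estimates, the Taylor coefficients of $\gamma$, which are real, and their partial derivatives in $a$ are $O(1)$.

Let $\tilde\gamma$ be the truncation of this series to $\alpha\in\{0,\dots,J\}^K$. Then
$$\sup_U|\tilde\gamma-\gamma|\lesssim q^J\le n^{-2}.$$

**Step 2: A least favorable vector field.** Define $v(a)\in\mathbb R^p$ by the velocities
$$\dot A_0=\tilde\gamma,\qquad\dot A_k=-\frac Nnw_k\big(\tilde\gamma-\mathbf 1\{k=j\}\big),\qquad\dot\tau_k=\frac{(DG^{-1})_{jk}}{w_k}-\frac Nnw_j\mathbf 1\{k=j\}.$$
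By Step 1, the coordinates of $v$ and their partial derivatives are $O(1)$.

By (4), the derivative along $v$ of the source log-density at $(x,k)$ is, up to an additive constant,
$$\frac NT\dot A_0+\dot A_k-\frac{\sum_lw_lf^a_l(\dot\tau_l+\dot A_l)}{w^\top f^a}.\tag{C.1}$$
If $\tilde\gamma$ is replaced by $\gamma$, the numerator in the last term equals
$$(DG^{-1}f^a)_j-\frac Nng_j^*\sum_lw_l^2f_l^a=g_j^*\Big(\omega^\top f^a-\frac Nn\sum_lw_l^2f_l^a\Big)=\frac NTg_j^*\,w^\top f^a.$$
Thus the first and last terms of (C.1) cancel up to $O(n^{-2})$. Scores have mean zero, so the score of a labeled observation is
$$-\frac Nnw_y\big(g_j^*(x)-\mathbf 1\{y=j\}\big)+O(n^{-2}).$$
Likewise, the score of an unlabeled observation is $\frac NT\big(g_j^*(x)-\pi_{{\rm te},j}+O(n^{-2})\big)$. The error terms are independent and centered. Hence the score of the whole sample along $v$ is
$$S=N\delta_j+S',\qquad\mathbb E S'^2\lesssim(n+N^2/T)\,n^{-4}\lesssim n^{-3}.$$

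**Step 3: Derivative of the bias.** For any fixed bounded $g$, the identity
$$\pi_{\rm te}=\mathbb E_{\rm te}g-\mathbb E_{\rm tr}[w_y(g-e_y)]$$
holds at every instance. Differentiate it along $v$ at $a$, holding $g$ fixed at the function $g^*$ of $P^a$. The term containing $\dot w$ vanishes because $g^*$ is unbiased. What remains is $v^\top\nabla\pi_{{\rm te},j}=\mathbb E[\delta_jS]$.

Let $b(a)=\mathbb E\hat\pi_j-\pi_{{\rm te},j}$. Since $\hat\pi$ is bounded, we may differentiate under the expectation. Since $W^a$ is bounded,
$$v^\top\nabla b=\mathbb E[W_j^aS]=N\operatorname{Cov}(W_j^a,\delta_j)+O(n^{-3/2}).$$
Writing $\hat\pi_j=\delta_j+W_j^a$, we obtain
$$\mathbb E(\hat\pi_j-\pi_{{\rm te},j})^2-\mathbb E\delta_j^2=\operatorname{Var}(W_j^a)+b^2+\frac2Nv^\top\nabla b+O(N^{-2}).\tag{C.2}$$

**Step 4: Integration by parts.** Let $\chi=\operatorname{div}v+v^\top\nabla\log\nu$. Then $\mathbb E_\nu[v^\top\nabla b]=-\mathbb E_\nu[b\chi]$, and $\mathbb E_\nu\chi^2\lesssim p^2+p^2/\ell^2\lesssim p^4\lesssim L$. Therefore
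$$\mathbb E_\nu\Big[b^2+\frac2Nv^\top\nabla b\Big]=\mathbb E_\nu\Big(b-\frac\chi N\Big)^2-\frac{\mathbb E_\nu\chi^2}{N^2}\ge-O(L/N^2).$$
Average (C.2) over $\nu$, sum over $j$, and multiply by $N$. $\square$

### C.3 LEMMA C.2: RESPONSE TO ONE OBSERVATION

**Lemma C.2.** *Fix an instance with all $f_k\ge\rho$, and let $W=\hat\pi-\delta(g^*)$. Let $\kappa=1$ if $T\le n$, and $\kappa=-w_1$ otherwise. The function $H$ in Algorithm 2 has the form*
$$H(x)=\kappa g^*(x)+H_0+\zeta(x),$$
*where $H_0$ does not depend on $x$ and $\mathbb E\|\zeta\|_{\rm tr}^2\le\rho^{-1}N\operatorname{Var}(W)$.*

*Proof.* Take the Hoeffding decomposition $W-\mathbb EW=\sum_{\mathcal S\ne\emptyset}W_{\mathcal S}$ over sets of positions. Each $W_{\mathcal S}$ depends only on the observations in $\mathcal S$ and has mean zero in each argument. Thus $\operatorname{Var}(W)=\sum_{\mathcal S}\mathbb E\|W_{\mathcal S}\|^2$.

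Call the reserved position $1$. Its contribution to $N\delta(g^*)$ is $g^*(x)$ if it is unlabeled and $-w_y(g^*(x)-e_y)$ if it is labeled. Hence $H$ has the stated form, with $\zeta(\mathsf z)$ equal to $N$ times the average of $\sum_{\mathcal S\ni1}W_{\mathcal S}$ over all fillings.

Consider the sets $\mathcal S\ni1$ containing $i$ other labeled positions and $i'$ other unlabeled positions. Their number is $m_{ii'}\le\binom ni\binom T{i'}$. By symmetry they share one kernel $W_{ii'}$. Averaging over fillings replaces each of them by the average of this kernel over $\binom{2n}i\binom{2T}{i'}$ subsets of the pools.

Terms indexed by different subsets of the pools are orthogonal, and $\binom ni/\binom{2n}i\le2^{-i}$. For a fresh observation $\mathsf z$ of the reserved type, this gives
$$\mathbb E\|\zeta(\mathsf z)\|^2=N^2\sum_{i,i'}\frac{m_{ii'}^2\,\mathbb E\|W_{ii'}\|^2}{\binom{2n}i\binom{2T}{i'}}\le N^2\sum_{\mathcal S\ni1}2^{1-|\mathcal S|}\,\mathbb E\|W_{\mathcal S}\|^2.$$
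The last sum is the same for all $N$ positions of the smaller sample. Averaging over them gives
$$\mathbb E\|\zeta(\mathsf z)\|^2\le N\sum_{\mathcal S}|\mathcal S|\,2^{1-|\mathcal S|}\,\mathbb E\|W_{\mathcal S}\|^2\le N\operatorname{Var}(W).$$
To finish, use $P_{\rm te}(dx)\ge\rho P_{\rm tr}(dx)$ in the unlabeled case and $P_{\rm tr}(dx,1)\ge\rho P_{\rm tr}(dx)$ in the labeled case. $\square$

### C.4 PROOF OF THEOREM 5.3

Work at $P^a$, and put $\eta^2=N\operatorname{Var}(W^a)+1/N$. By Lemma C.2,
$$H-\bar H=\kappa(g^*-\overline{g^*})+\zeta-\bar\zeta.$$
The averages use a sample independent of $\zeta$, and $\mathbb E_{\rm tr}g^*=\pi_{\rm tr}$. Since $|\hat\kappa|\ge\rho$, Lemma A.1 gives $\mathbb E\|\hat g-g^*\|_{\rm tr}^2\lesssim\eta^2$. The projection does not increase the error, because its ball contains all values of $g^*$.

Next, let $\Gamma=\mathbb E_{\rm tr}[\omega_yg^*g^{*\top}]=DG^{-1}D$. Its eigenvalues are at least $\rho^4$. As in Step 1 of Appendix B, $\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim\eta^2$.

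Therefore $\hat v$ is uniformly bounded, and it estimates
$$D\Gamma^{-1}g^*=f^a/(\omega^\top f^a)$$
with squared $L^2$ risk $O(\eta^2)$. The coordinates of this vector sum to at least $\rho^2/2$. The final normalization maps it to $f^a$ and is Lipschitz on bounded sets. Hence $R(\hat f,P^a)\lesssim\eta^2$. Average over $\nu$ and apply Lemma C.1. $\square$

## D PROOFS FOR SECTION 5.3: THE EQUIVALENCE

We compare both minimax problems with the local entropy of $\mathcal F$, following Le Cam [1973] and Birgé [1983]. Distances in this section are in $L^2(\mu)$.

Let $\mathcal M(\varepsilon)$, possibly infinite, be the largest number of elements of $\mathcal F$ that have pairwise distances greater than $\varepsilon/2$ and lie in a closed ball of radius $\varepsilon$ centered in $\mathcal F$. Define
$$\varepsilon_m=\sup\{\varepsilon>0:\log\mathcal M(\varepsilon)\ge m\varepsilon^2\},\qquad\sup\emptyset=0.$$

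### D.1 LEMMA D.1: UPPER BOUND FOR CALIBRATION

**Lemma D.1.** *For a constant $c_1$, some calibrator using $m\ge1$ labeled points has risk $O\big(\varepsilon^2_{m/c_1}+(\log em)^{K+1}/m\big)$ at every instance of $\mathcal P(\mathcal F)$.*

*Proof.* Let $\varepsilon^2=2\varepsilon_{m/c_1}^2+c_1(\log em)^{K+1}/m$ with $c_1\ge1$. Then $\log\mathcal M(t)<mt^2/c_1$ for all $t\ge\varepsilon$. Until $c_1$ is chosen, implicit constants do not depend on it.

**Step 1: Candidates.** Let $\mathcal N$ be a maximal subset of $\mathcal F$ with pairwise distances greater than $\varepsilon$. Every ball of radius $t$ in $\mathcal F$ is covered by $\mathcal M(t)$ balls of radius $t/2$ centered in $\mathcal F$. Iterating, a ball of radius $2^j\varepsilon$ contains at most
$$\prod_{i=0}^j\mathcal M(2^i\varepsilon)\le\exp(2\cdot4^jm\varepsilon^2/c_1)$$
points of $\mathcal N$. In particular, $\mathcal N$ is finite.

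Truncate the series in $\mathcal A$ at degree $O(\log em)$ in each variable, and round their coefficients toward zero on a grid of mesh $(em)^{-O(1)}$. This gives a set $\mathcal G$ of recalibration maps that approximates every $\Phi_A$ within $m^{-1/2}$ on $U$, with $\log|\mathcal G|\lesssim(\log em)^{K+1}$.

Let $\hat f$ minimize the empirical Brier score over the candidates $\Phi\circ f'$, where $\Phi\in\mathcal G$ and $f'\in\mathcal N$. Let $f$ be the true posterior. Some candidate $f_1$ is within $O(\varepsilon)$ of $f$. Each $\Phi$ shrinks distances by a factor of at most two. Thus, for $t\ge\varepsilon$, at most $\exp(O(mt^2/c_1))$ candidates lie within $2t$ of $f$.

**Step 2: Peeling.** Take a candidate $h$ at distance in $(t,2t]$ from $f$, where $t$ is at least a large constant multiple of $\varepsilon$. The loss difference $\|h(x)-e_y\|^2-\|f_1(x)-e_y\|^2$ is bounded and has variance $O(t^2)$. Its mean is $\|h-f\|_{\rm tr}^2-\|f_1-f\|_{\rm tr}^2\gtrsim t^2$. By Bernstein's inequality, $h$ is selected with probability at most $e^{-c'mt^2}$ for a constant $c'>0$.

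For large $c_1$, a union bound shows that $\hat f$ lies in this shell with probability at most $e^{-c'mt^2/2}$. Summing over dyadic $t$ gives risk $O(\varepsilon^2+1/m)$. $\square$

### D.2 LEMMA D.2: LOWER BOUNDS

**Lemma D.2.** *For a constant $c_2$ and all $m\ge1$,*
$$\varepsilon^2_{c_2n}\le c_2\big(I^*_{n,T}(\mathcal F)+c_2L/N\big),\qquad\varepsilon_{c_2m}^2\lesssim R_m^*(\mathcal F)+1/m.$$

*Proof.* Every $P_f$ is interior, and every $P_f^a$ belongs to $\mathcal P(\mathcal F)$. In particular, Theorem 5.3 gives $I^*_{n,T}\ge-O(L/N)$. It therefore suffices to bound $\varepsilon^2$ when $\log\mathcal M(\varepsilon)\ge c_2n\varepsilon^2$ and $n\varepsilon^2\ge1$.

**Step 1: Reduction to testing.** Choose $f_1,\dots,f_M\in\mathcal F$ with pairwise distances in $(\varepsilon/2,2\varepsilon]$ and $\log M\ge c_2n\varepsilon^2$. Let $\hat\pi$ have worst-case inefficiency $I$ on $\mathcal P(\mathcal F)$.

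Apply Theorem 5.3 to each $P_{f_i}$. The calibrator and the prior are the same for all $i$. Hence there is a single $a$ such that
$$\frac1M\sum_iR(\hat f,P^a_{f_i})\le c\,(I+cL/N).\tag{D.1}$$
The posteriors $\Phi_A\circ f_i$ have pairwise distances greater than $\varepsilon/4$.

**Step 2: Divergences.** By (4), the unnormalized source log-density of $P^a_{f_i}$ is a bounded Lipschitz function of $f_i(x)$, and this function is the same for all $i$. The log-likelihood ratio $\Lambda$ of one labeled point under $i$ and $i'$ therefore satisfies
$$|\Lambda|\lesssim\|f_i(x)-f_{i'}(x)\|+\|f_i-f_{i'}\|_\mu.$$
For one unlabeled point, the same bound holds with an extra factor $N/T$.

For bounded $\Lambda$, the Kullback–Leibler divergence is $\mathbb E[e^{-\Lambda}-1+\Lambda]\lesssim\mathbb E\Lambda^2$. The divergence between the laws of the input to Algorithm 2 is thus $O((n+N^2/T)\varepsilon^2)=O(n\varepsilon^2)$.

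**Step 3: Fano's inequality.** Any test for $i$ has average error probability at least $1-(O(n\varepsilon^2)+\log2)/\log M$. This is at least $1/2$ for large $c_2$. Apply it to the test that selects the posterior nearest to $\hat f$. Source densities are at least $1/2$, so the left side of (D.1) is at least $\varepsilon^2/256$. This proves the first claim.

The second claim follows from the same testing argument with $a=0$, $m$ labeled points and an arbitrary calibrator. $\square$

### D.3 PROOFS OF THEOREM 5.4 AND COROLLARY 5.5

*Proof of Theorem 5.4.* For the upper bound, use the calibrator of Lemma D.1 in Theorem 5.1. This gives
$$I^*_{n,T}\lesssim\varepsilon^2_{\lfloor n/3\rfloor/c_1}+L/N.$$
Now apply the second claim of Lemma D.2 with $m=\lfloor\lfloor n/3\rfloor/(c_1c_2)\rfloor$. If $m=0$, then $n$ is bounded by a constant, and the term $L/N$ already suffices.

For the lower bound, Lemma D.1 with $m=\lceil c_1c_2n\rceil$ gives $R_m^*\lesssim\varepsilon_{c_2n}^2+L/n$. Apply the first claim of Lemma D.2. Since $R_m^*$ and $\varepsilon_m$ are nonincreasing in $m$, one constant $c$ serves for both bounds. $\square$

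*Proof of Corollary 5.5.* Here $L/N\to0$. If $\mathcal F$ is totally bounded, then $\mathcal M$ is bounded on $[t,\infty)$ for each $t>0$, so $\varepsilon_m\to0$. The bounds above give $I^*_{n,T}\to0$.

Otherwise $\mathcal M(t)=\infty$ for some $t>0$, since iterating finite coverings would make $\mathcal F$ totally bounded. Then $\varepsilon_m\ge t$ for all $m$, and Lemma D.2 gives $\liminf I^*_{n,T}>0$. $\square$

## E PROOF OF THEOREM 5.6 (OPTIMAL RATES AND BINNING STRATEGY)

The entries of $f_0$ and the singular values of $\mathbb E_\mu[e_{\hat y}f_0^\top]$ are at least $1/(2K)$. Hence every simplex-valued $f$ with $\sup_x\|f-f_0\|\le1/(4K)$ meets the conditions of Section 5.3.

**Part 1.** The Hölder ball has metric entropy $O(\varepsilon^{-d/\beta})$ in the supremum norm [Kolmogorov and Tikhomirov, 1961]. Thus $\log\mathcal M(\varepsilon)\lesssim\varepsilon^{-d/\beta}$.

For the reverse bound, let $\varepsilon$ be small. Take $m\asymp\varepsilon^{-d/\beta}$ disjoint translates of a smooth bump in the direction $e_1-e_2$. Scale them so that every signed sum has $L^2(\mu)$ norm $\varepsilon$ and lies in the Hölder ball. The Varshamov–Gilbert bound [Tsybakov, 2009, Lemma 2.9] gives at least $2^{m/8}$ sign vectors at pairwise Hamming distance at least $m/8$. The corresponding perturbations of $f_0$ lie in $\mathcal F_\beta$ and are at least $\varepsilon/\sqrt2$ apart.

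Thus $\log\mathcal M(\varepsilon)\asymp\varepsilon^{-d/\beta}$ for small $\varepsilon$, and $\varepsilon_n^2\asymp n^{-2\beta/(2\beta+d)}$. Under the stated condition on $T$, the remainder $L/N$ is of smaller order. The bounds of Appendix D give the claim.

**Part 2.** This uses the standard risk bound for histogram recalibration; see Sun et al. [2023] for the uniform-mass version. Every posterior in $\mathcal P(\mathcal F_1)$ is $O(1)$-Lipschitz in $v$. Replacing it by its bin averages therefore costs $O(s^{-2})$.

Use empirical label frequencies in nonempty bins and the uniform vector in empty bins. Let a bin have source mass $p_b$ and count $n_b$. Given $n_b$, its mean squared estimation error is at most $2/(n_b+1)$. Since $\mathbb E[1/(n_b+1)]\lesssim1/(np_b)$, summing over the $Ks$ bins gives $R\lesssim s^{-2}+s/n$. Apply Theorem 5.1.

**Part 3.** If $\hat\pi$ sees only bin indices, then the output of Algorithm 2 is constant on each bin. Take
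$$f(k,v)=f_0(k,v)+(v-\tfrac12)(e_1-e_2)/(4K),$$
which belongs to $\mathcal F_1$. For every $A\in\mathcal A^K$,
$$\|\Phi_A(f(k,v))-\Phi_A(f(k,v'))\|\gtrsim|v-v'|.$$
Every function that is constant on the bins therefore has squared error $\gtrsim s^{-2}$ at every $P_f^a$. Theorem 5.3 completes the proof. $\square$
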